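# Frank-Wolfe for Sparse Similarity Learning: Tight Worst-Case Rates with Away Steps and Full Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu and Bellet learn a bilinear similarity from triplets as a convex combination of rank-one bases, each supported on two features. They bound the optimization error of their away-step Frank-Wolfe algorithm by $O(L\lambda^2/k)$ after $k$ iterations, where $L$ is the mean squared norm of the triplet matrices and $\lambda$ is the scale of the bases. We determine how far this dimension-free bound can be improved. It is tight for their algorithm, already with three features, whereas the best combination of $k$ bases has worst-case error of order $L\lambda^2/k^2$. Our main result is that exact re-optimization over all previously selected bases closes only part of the gap: fully corrective Frank-Wolfe has worst-case error of order $L\lambda^2/k^{4/3}$. For bases on a fixed number $r$ of features, its exponent is exactly $2^r/(2^r-1)$. The lower bounds use instances and initial bases chosen for the given $k$, and they match the upper bounds whenever the stated rate is at most one. They hold under every tie-breaking rule for two-feature bases, and under lexicographic tie-breaking for general $r$.

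## 1 Introduction

A bilinear similarity $x^\top Mx'$ on $\mathbb R^d$ has $d^2$ parameters, too many to store when $d$ is large. The HDSL method (Liu et al., 2015; Liu and Bellet, 2018) avoids this cost by building $M$ greedily from the bases $\lambda(e_i\pm e_j)(e_i\pm e_j)^\top$. Each iteration searches for the basis most aligned with the negative gradient. The search is the expensive step, and it adds at most one basis to the model. The number of iterations therefore governs both the training cost and the model size.

Liu and Bellet (2018, Proposition 1) bound the error after $k$ iterations by $16L\lambda^2/(k+2)$. Since the rate $1/k$ is optimal for Frank-Wolfe methods in general, one might expect no room for improvement. The usual lower bound does not settle the matter, however. It is stated in terms of the largest eigenvalue of the Hessian, while $L$ bounds the trace. A trace bound allows only a few features to carry large curvature, and an algorithm might profit from this.

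In this paper, we find out how much can be gained. For instances with $L\lambda^2\le\Lambda$, the worst-case errors are as follows.

| Method | Bases | Error | Result |
|---|---|---|---|
| Away-step Frank-Wolfe (HDSL) | 2 features | $\Theta(\Lambda/k)$ | Proposition 1 |
| Fully corrective Frank-Wolfe | 2 features | $\Theta(\Lambda/k^{4/3})$ | Theorems 1 and 2 |
| Fully corrective Frank-Wolfe | $r$ features | $\Theta_r(\Lambda/k^{2^r/(2^r-1)})$ | Theorems 1 and 2 |
| Best combination of $k$ bases | $r$ features | $\Theta_r(\Lambda/k^2)$ | Proposition 2 |

*Table 1: Worst case over instances and initial bases for each fixed $k$, in the range where the displayed ratio is at most one. All subproblems are solved exactly. The lower bound in the third row assumes lexicographic tie-breaking.*

The two middle rows are our main contribution. To our knowledge, the best previous dimension-free guarantee for full correction on this problem was $O(\Lambda/k)$. We improve its exponent without strong convexity or any condition on the optimum. We then show that the new exponent is exact, by constructing triplets on which the algorithm enumerates bases like an odometer. In particular, full correction attains the optimal rate with one feature per basis, and falls short of it as soon as the bases couple two features. All our results concern the training objective, and none relies on the generalization analysis of Liu and Bellet.

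Section 2 reviews earlier work. Section 3 defines the problem and the algorithms, and establishes the first and last rows of Table 1. Section 4 presents the analysis of full correction, whose longer proofs are in the appendix. Section 5 lists open questions.

## 2 Background and Related Work

We first place HDSL among greedy methods for similarity learning (Section 2.1), and then discuss the relevant convergence theory (Section 2.2).

### 2.1 Greedy Similarity Learning

Shen et al. (2012) and Ying and Li (2012) learn a metric through rank-one updates, each requiring an eigenvector computation. HDSL instead uses two-feature bases proposed by Jaggi (2011), which lets it exploit sparse data. We keep its loss, its feasible domain and its constant $L$. We also allow bases on $r$ features, in order to isolate the effect of coupling features within a basis.

### 2.2 Frank-Wolfe Algorithms

**Upper bounds.** The algorithm of Frank and Wolfe (1956) has an away-step variant (Guélat and Marcotte, 1986) and a fully corrective variant (Holloway, 1974). All three have error $O(1/k)$ on smooth convex problems (Clarkson, 2010; Jaggi, 2013; Lacoste-Julien and Jaggi, 2015). On polytopes, the two variants converge linearly under suitable curvature assumptions. The constants then depend on geometric condition numbers or strict complementarity (Lacoste-Julien and Jaggi, 2015; Beck and Shtern, 2017; Garber, 2020), which $L\lambda^2$ does not control.

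**Lower bounds.** Canon and Cullum (1968) showed that zigzagging slows down the standard algorithm. Minimizing $\|x\|^2$ over a simplex of dimension $2k$ gives an $\Omega(1/k)$ bound for all $k$-sparse solutions (Clarkson, 2010; Jaggi, 2013). The Hessian in that example has trace of order $k$, so the bound becomes $\Omega(1/k^2)$ once the trace is normalized.

The closest separation we know is due to Pokutta (2026). For strongly convex objectives over strongly convex sets, full correction can have error $\Omega(k^{-2})$ although the optimal linear-oracle rate is $k^{-4}$. That construction designs the feasible set. Ours must work on a prescribed polytope, with a prescribed loss and rank-one data matrices. Its nested structure is in the tradition of Klee and Minty (1972) and of the lower bound of De Loera et al. (2020) for Wolfe's method.

**Faster rates for compact dictionaries.** Makovoz (1996) showed that compactness of a dictionary improves the rate of sparse approximation. Greedy algorithms that re-optimize over the *linear span* of the selected atoms attain rates given by the entropy numbers of the dictionary's convex hull (Siegel and Xu, 2022; Li and Siegel, 2024). Li and Zhang (2026) obtain such bounds for smooth convex objectives. These analyses are the closest to our upper bound, and we borrow their principle that selecting an atom near earlier ones forces large progress. Their proofs subtract a combination of earlier atoms from the new one, which may be infeasible in a convex hull. Lemma 1 gives a substitute, and Theorem 2 shows that the resulting loss in the exponent is unavoidable.

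## 3 Problem and Algorithms

### 3.1 Problem Formulation

An instance consists of a scale $\lambda>0$ and triplets $(x_t,y_t,z_t)_{t=1}^T$ of points in $[0,1]^d$. Write $A^t=x_t(y_t-z_t)^\top$ and $u_+=\max\{u,0\}$. The smoothed hinge loss is

$$
\ell(u)=\tfrac12-u+\tfrac12u_+^2\quad(u\le1),\qquad \ell(u)=0\quad(u\ge1).
$$

For $1\le r\le d$, let

$$
\mathcal B=\{\lambda vv^\top:\ v\in\{-1,0,1\}^d\text{ has exactly }r\text{ nonzero entries}\},\qquad \mathcal D=\operatorname{conv}(\mathcal B).
$$

We consider the problem

$$
f^*=\min_{M\in\mathcal D}f(M),\qquad f(M)=\frac1T\sum_{t=1}^T\ell(\langle A^t,M\rangle).
$$

HDSL is the case $r=2$. Set $L=\frac1T\sum_t\|A^t\|_F^2$, and let $\mathcal I_r(\Lambda)$ be the class of instances with $L\lambda^2\le\Lambda$, for arbitrary $d$ and $T$.

**Smoothness.** Define the seminorm $\|D\|_A^2=\frac1T\sum_t\langle A^t,D\rangle^2$, so that $\|D\|_A^2\le L\|D\|_F^2$. The loss is convex with a 1-Lipschitz derivative. Hence (Nesterov, 2004, Theorem 2.1.5)

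$$
\tfrac12(\ell'(b)-\ell'(a))^2\le\ell(b)-\ell(a)-\ell'(a)(b-a)\le\tfrac12(b-a)^2 .
$$

Averaging the second inequality over the triplets gives

$$
f(M')\le f(M)+\langle\nabla f(M),M'-M\rangle+\tfrac12\|M'-M\|_A^2. \tag{1}
$$

Suppose now that $M$ minimizes $f$ over a convex set containing $M'$. Then $\langle\nabla f(M),M'-M\rangle\ge0$, so the first inequality and Cauchy-Schwarz give, for every matrix $D$,

$$
\langle\nabla f(M)-\nabla f(M'),D\rangle^2\le2\,(f(M')-f(M))\,\|D\|_A^2. \tag{2}
$$

In particular, all minimizers over a given convex set have the same gradient. Finally, bases are positive semidefinite and have Frobenius norm $r\lambda$, so

$$
\|B-B'\|_F^2\le2r^2\lambda^2\qquad(B,B'\in\mathcal B). \tag{3}
$$

**Specifying instances.** We describe our examples with $\lambda=1$ and a list of *pairs* $(x,w)$, where $x\ge0$, $w\in\mathbb R^d$ and $A=xw^\top$. To obtain triplets in $[0,1]^d$, take $(\rho x,\rho w_+,\rho(-w)_+)$ for a small $\rho>0$, and set $\lambda=\rho^{-2}$. This preserves $L\lambda^2$ and every margin $\langle A^t,B\rangle$.

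### 3.2 Algorithms

Both algorithms start from $M^{(0)}=B_0\in\mathcal B$. At iteration $k=0,1,\dots$ they compute a forward basis

$$
B_{k+1}\in\arg\min_{B\in\mathcal B}\langle\nabla f(M^{(k)}),B\rangle .
$$

We write $h_k=f(M^{(k)})-f^*$. This error is nonincreasing for both algorithms.

**Away steps.** The algorithm of Liu and Bellet also finds the basis $B_A$ that maximizes $\langle\nabla f(M^{(k)}),B\rangle$ among those with positive weight in $M^{(k)}$. Of the directions $B_{k+1}-M^{(k)}$ and $M^{(k)}-B_A$, it takes the one with the smaller directional derivative. It then performs an exact line search, keeping all weights nonnegative.

**Full correction.** Fully corrective Frank-Wolfe (FCFW) retains every selected basis and sets

$$
M^{(k+1)}\in\arg\min\{f(M):M\in\operatorname{conv}\{B_0,\dots,B_{k+1}\}\}.
$$

By (2), the choice of minimizer affects neither the error nor the next gradient. Ties can thus matter only in the forward step. We call tie-breaking *lexicographic* if it picks a basis whose sorted list of features is lexicographically smallest.

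### 3.3 Two Benchmarks

We begin by showing that the bound of Liu and Bellet has the right order for their algorithm. The example is a classical zigzag, arranged so that no away step is taken.

**Proposition 1** (Away steps). *For every $k\ge1$ and $\Lambda>0$, there are an instance in $\mathcal I_2(\Lambda)$ with $d=T=3$ and an initial basis such that the away-step algorithm has $h_k\ge\min\{1/4,\ \Lambda/(32k)\}$ under every tie-breaking rule.*

*Proof.* Let $c^2=\min\{\Lambda,8k\}$ and $g=c^2/(8k)\le1$. Use the pairs $(e_1,ce_2)$, $(e_1,-ce_2)$ and $(e_3,-ge_3)$. Then $L=(2c^2+g^2)/3\le\Lambda$. With $a=M_{12}$ and $b=M_{33}$,

$$
3f(M)=\tfrac32+\tfrac12c^2a^2+gb\qquad\text{whenever }|ca|\le1 .
$$

The average of the two bases on features $\{1,2\}$ has $a=b=0$, so $f^*\le1/2$. Start at $(e_1+e_3)(e_1+e_3)^\top$, where $a=0$ and $b=1$.

Suppose that $|a|\le1/(8k)$ and $b\ge3/4$. Then $|ca|<1$ and $c^2|a|\le g$. The inner product of $3\nabla f(M)$ with a basis is $\pm c^2a$ for the two bases on $\{1,2\}$, and $g$ for the other four. Its inner product with $M$ is $\tau=c^2a^2+gb\ge3g/4$. The forward derivative of $3f$ is therefore at most $-3g/4$, while the away derivative is at least $\tau-g\ge-g/4$. The algorithm takes a forward step toward a basis $B$ on $\{1,2\}$.

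By symmetry, assume that $B_{12}=1$, so that $a\le0$. A step of length $\gamma$ gives $a'=a+\gamma(1-a)$ and $b'=(1-\gamma)b$. The derivative in $\gamma$ vanishes when

$$
a'=\frac{gb}{c^2(1-a)}\in\Big(0,\frac1{8k}\Big].
$$

The objective is convex along the line and strictly convex near this point, so the line search returns it. Thus $\gamma\le1/(4k)$ and $b'\ge b-1/(4k)$. By induction, $b\ge3/4$ after $k$ steps, and $h_k\ge gb/3\ge g/4$. ∎

The second benchmark limits every algorithm that outputs $k$ bases. Its upper bound applies known ideas: a Makovoz-type improvement of random sampling, carried out by the iterated randomized rounding of Bansal (2019). We include a proof for completeness.

**Proposition 2** (Best combination of $k$ bases). *Let $r,k\ge1$ and $\Lambda>0$.*

*(i) For every instance in $\mathcal I_r(\Lambda)$ and every $M\in\mathcal D$, some convex combination $M'$ of at most $k$ bases has $f(M')\le f(M)+18r^4\Lambda/k^2$.*

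*(ii) For some instance in $\mathcal I_r(\Lambda)$, every convex combination $M'$ of at most $k$ bases has $f(M')-f^*\ge\frac18\min\{1,\Lambda/k^2\}$.*

*Proof.* (i) Write $M=\sum_B\alpha_BB$. If $k\le3$, draw one basis according to $\alpha$. By (1), the expected increase of $f$ is at most $r^2\Lambda/2$, which suffices.

Otherwise let $n=\lfloor(k-1)/3\rfloor$. Let $H$ consist of the $n$ positions $(i,j)$ with the largest values of $\frac1T\sum_t(A^t_{ij})^2$, or of all positions if $d^2\le n$. Outside $H$, these values are at most $L/(n+1)$. Let $\tilde B$ be $B$ with its entries in $H$ set to zero. The triangle inequality gives $\|\tilde B\|_A^2\le\sigma^2:=r^4\Lambda/(n+1)$.

Repeat the following step while $E=\{B:0<\alpha_B<1/n\}$ has at least $2(n+1)$ elements. The vectors $\delta\in\mathbb R^E$ such that $\sum\delta_B=0$ and $\sum\delta_BB$ vanishes on $H$ form a subspace of dimension at least $|E|/2$. The quadratic form $\|\sum\delta_B\tilde B\|_A^2$ has trace at most $|E|\sigma^2$. Hence some unit vector in the subspace satisfies

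$$
\Big\|\sum\delta_BB\Big\|_A^2=\Big\|\sum\delta_B\tilde B\Big\|_A^2\le2\sigma^2 .
$$

Move $\alpha$ along $\delta$ or $-\delta$ until a weight in $E$ reaches $0$ or $1/n$, choosing the direction at random so that the move has mean zero.

Each step shrinks $E$. The final weights $\alpha'$ have at most $n+(2n+1)\le k$ nonzero entries, and the corresponding matrix satisfies $\mathbb EM'=M$. Every weight that moves stays in $[0,1/n]$, so $\mathbb E\|\alpha'-\alpha\|_2^2\le1/n$, where $\alpha$ denotes the initial weights. Orthogonality of martingale increments gives $\mathbb E\|M'-M\|_A^2\le2\sigma^2/n$. By (1), $\mathbb Ef(M')-f(M)\le r^4\Lambda/(n(n+1))$. Finally, $n(n+1)\ge k^2/18$.

(ii) Let $d=2rk$ and $c=\min\{\sqrt\Lambda,k\}$, and use the pairs $(e_i,ce_i)$ for $i\le d$. Averaging $2k$ bases with disjoint supports shows that $f^*\le\ell(c/(2k))$. A combination of $k$ bases has $rk$ zero diagonal entries, and its other $rk$ diagonal entries have mean $1/k$. By Jensen's inequality, its error is at least

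$$
\tfrac12\ell(0)+\tfrac12\ell(c/k)-\ell(c/(2k))=c^2/(8k^2).\qquad∎
$$

**Remark 1** (Attaining the benchmark). If projections onto $\mathcal D$ are allowed, $k$ steps of accelerated projected gradient (Nesterov, 2004) give error $O_r(\Lambda/k^2)$. The rounding above then produces $k$ bases with expected error of the same order. Thus $k$ gradient evaluations and $k$ bases suffice simultaneously for the rate $k^{-2}$.

## 4 Analysis of Full Correction

We now locate FCFW between the two benchmarks.

### 4.1 Setup and Notation

Let $R=2^r$ and $\theta_r=R/(R-1)$. The upper and lower bounds use the same sequence of scales. For an integer $m\ge1$ and $a=1,\dots,r$, put

$$
n_a=m^{2^{a-1}},\qquad N_a=n_1\cdots n_a,\qquad N_0=1 .
$$

These numbers satisfy

$$
N_r=m^{R-1},\qquad n_a\,\frac{N_r}{N_{a-1}}=m^R\quad\text{for every }a. \tag{4}
$$

### 4.2 Main Results

Our first step shows that FCFW must make substantial progress between any two selections of nearby bases.

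**Lemma 1** (Progress between two selections). *For all $0\le p<q$, the iterates of FCFW satisfy*

$$
h_q^2\le2\,(h_p-h_q)\,\|B_{p+1}-B_{q+1}\|_A^2 .
$$

*Proof.* Write $G_k=\nabla f(M^{(k)})$. Convexity and the choice of $B_{q+1}$ give $h_q\le\langle G_q,M^{(q)}-B_{q+1}\rangle$. The basis $B_{p+1}$ is available when $M^{(q)}$ is computed, so $\langle G_q,M^{(q)}\rangle\le\langle G_q,B_{p+1}\rangle$. The choice of $B_{p+1}$ gives $\langle G_p,B_{p+1}-B_{q+1}\rangle\le0$. Together,

$$
0\le h_q\le\langle G_q-G_p,\ B_{p+1}-B_{q+1}\rangle .
$$

Now apply (2) with $M=M^{(q)}$ and $M'=M^{(p)}$. ∎

In particular, the forward step never repeats a basis before the optimum is reached. A long run must therefore use many features, and most features contribute little to $L$. Counting the nearby bases that this forces gives the following rate.

**Theorem 1** (Upper bound). *For each $r\ge1$ there is a constant $C_r$ such that, on every instance in $\mathcal I_r(\Lambda)$, from every initial basis and under every tie-breaking rule, FCFW satisfies*

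$$
h_k\le C_r\,\Lambda\,k^{-\theta_r}\qquad\text{for all }k\ge1 .
$$

*Proof.* See Appendix A. ∎

The proof applies to arbitrary matrices $A^t$ and to any convex loss with a 1-Lipschitz derivative. The next theorem shows that the exponent cannot be raised, even for triplets and the smoothed hinge loss.

**Theorem 2** (Lower bound). *For each $r\ge1$ there is a constant $c_r>0$ such that the following hold for all $k\ge1$ and $\Lambda>0$.*

*(i) There are an instance in $\mathcal I_r(\Lambda)$ with $d=O_r(k^{\theta_r/2})$ and an initial basis such that FCFW with lexicographic tie-breaking has*

$$
h_k\ge c_r\min\{1,\ \Lambda k^{-\theta_r}\}.
$$

*This instance has an optimal solution consisting of a single basis.*

*(ii) For $r=2$, there are an instance in $\mathcal I_2(\Lambda)$ with $d=O(k^{2/3})$ and an initial basis such that the same lower bound holds under every tie-breaking rule.*

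*Proof.* See Appendices B and C. ∎

The mechanism is easiest to see for $r=2$. We use $m$ decoy features and $n$ other features. Each can carry a certain weight, its capacity, before it is penalized. The capacity is about $1/(mn)$ for a decoy and $1/n$ for the others. FCFW pairs one of the $n$ features with each decoy in turn, and fills all the decoys. Only then does it pair that feature with an unpenalized partner. The ensuing correction takes weight off the decoys, which makes them attractive again, and the cycle repeats with the next feature.

The error stays at some level $g$ for about $k=mn$ iterations. Enforcing a capacity $\kappa$ takes curvature $g/\kappa$, so $\Lambda$ is about $g(m^2n+n^2)$. The choice $n=m^2$ gives $g\approx\Lambda/k^{4/3}$. For larger $r$, the cycles are nested.

**Corollary 1** (Iterations and bases for HDSL). *Let $r=2$. There is an absolute constant $c>0$ such that, for $0<\varepsilon\le c\min\{1,\Lambda\}$, reaching error $\varepsilon$ takes the following, in the worst case over $\mathcal I_2(\Lambda)$ and over initial bases:*

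- *$\Theta(\Lambda/\varepsilon)$ iterations of the away-step algorithm;*
- *$\Theta((\Lambda/\varepsilon)^{3/4})$ iterations of FCFW;*
- *$\Theta((\Lambda/\varepsilon)^{1/2})$ bases, when they are chosen optimally.*

*Proof.* The upper bounds are the $O(\Lambda/k)$ rate of Liu and Bellet (2018, Proposition 1), Theorem 1 and Proposition 2(i). Each of our three lower bounds has the form $c'\min\{1,\Lambda k^{-\theta}\}$. Take $k=\lfloor(c'\Lambda/(2\varepsilon))^{1/\theta}\rfloor$. If $c\le c'/2$, then $k\ge1$ and the lower bound is at least $2\varepsilon$. ∎

## 5 Concluding Remarks

The $O(L\lambda^2/k)$ guarantee of HDSL is tight for the away-step algorithm. With the same forward step, full correction raises the worst-case exponent to exactly $4/3$. The best sparse solutions have exponent $2$. For bases on more features, the best sparse solutions keep this exponent, while that of full correction decreases to $1$.

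Some questions remain open. Our bounds count forward steps, and a comparison of running times would also have to account for the corrections. Theorem 1 needs all selected bases to be retained, and we do not know the rate when bases of weight zero are discarded. It would also be interesting to remove the tie-breaking assumption for $r\ge3$, and to find one infinite-dimensional instance that is hard for all $k$ at once.

## Appendix A. Proof of Theorem 1

**Ordering the features.** Let $\omega_i=\frac1T\sum_t\sum_j\big((A^t_{ij})^2+(A^t_{ji})^2\big)$. These numbers sum to $2L$. For the analysis, number the features so that $\omega_1\ge\omega_2\ge\cdots$, which gives $\omega_i\le2L/i$. If every nonzero entry of $D$ has its row or its column in a set $I$, then Cauchy-Schwarz gives

$$
\|D\|_A^2\le\|D\|_F^2\sum_{i\in I}\omega_i. \tag{5}
$$

**Classifying the bases.** Fix $m\ge1$. Write each basis as $\lambda vv^\top$, where $v$ has support $i_1<\dots<i_r$ and $v_{i_1}=1$. Call the basis *core* if $i_a\le n_a$ for all $a$. There are at most $RN_r$ core bases.

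For any other basis, its *level* is the least $a$ with $i_a>n_a$, and its *key* is the restriction of $v$ to $\{i_1,\dots,i_{a-1}\}$. There are at most $2^{a-1}N_{a-1}<RN_{a-1}$ keys at level $a$.

If two bases have the same level $a$ and the same key, their vectors agree outside a set of at most $2r$ features, all numbered above $n_a$. By (3) and (5),

$$
\|B-B'\|_A^2\le2r^2\lambda^2\cdot2r\cdot\frac{2L}{n_a}\le\frac{8r^3\Lambda}{n_a}. \tag{6}
$$

**Progress over a window.** Let $K=(r+1)RN_r$. We claim that, for every $k\ge0$,

$$
h_{k+K}^2\le16r^3\Lambda\,m^{-R}\,h_k. \tag{7}
$$

We may assume that $h:=h_{k+K}>0$. By Lemma 1, the bases $B_{k+1},\dots,B_{k+K}$ are distinct. At least $rRN_r$ of them are not core, so some level $a$ occurs at least $RN_r$ times. Split its first $RN_r$ occurrences, in order of selection, into $N_r/N_{a-1}$ consecutive groups of size $RN_{a-1}$.

Each group contains two bases $B_{p+1}$ and $B_{q+1}$ with $p<q$ and the same key. Since $h_q\ge h$, Lemma 1 and (6) give

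$$
h_p-h_q\ge\frac{n_ah^2}{16r^3\Lambda}.
$$

The intervals $[p,q]$ from different groups are disjoint and lie in $[k,k+K]$. Summing over the groups and using (4),

$$
h_k\ge\frac{N_r}{N_{a-1}}\cdot\frac{n_ah^2}{16r^3\Lambda}=\frac{m^Rh^2}{16r^3\Lambda}.
$$

This proves (7).

**Doubling the scale.** The choice of $B_1$ and convexity give $f(B_0)+\langle\nabla f(B_0),B_1-B_0\rangle\le f^*$. Hence $h_1\le f(B_1)-f^*\le r^2\Lambda$ by (1) and (3).

Set $k_0=1$ and $k_\nu=k_{\nu-1}+(r+1)R\,2^{\nu(R-1)}$ for $\nu\ge1$, and let $C=16r^32^R$. We show by induction that $h_{k_\nu}\le C\Lambda2^{-\nu R}$. This holds for $\nu=0$. For $\nu\ge1$, inequality (7) with $m=2^\nu$ gives

$$
h_{k_\nu}^2\le16r^3\Lambda2^{-\nu R}\cdot C\Lambda2^{-(\nu-1)R}=(C\Lambda2^{-\nu R})^2 .
$$

Summing a geometric series shows that $k_{\nu+1}\le C'2^{\nu(R-1)}$, where $C'=(r+1)R2^R$. For $k_\nu\le k<k_{\nu+1}$, we conclude that

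$$
h_k\le C\Lambda2^{-\nu R}\le C\Lambda\,(C'/k)^{R/(R-1)}.\qquad∎
$$

## Appendix B. The Hard Instance

Given $k$ and $\Lambda$, set

$$
m=\lceil k^{1/(R-1)}\rceil,\qquad K_r=36r^64^r,\qquad g=\min\Big\{\frac1{16r^6},\ \frac{\Lambda}{K_rm^R}\Big\}.
$$

Then $N_r\ge k$. Since $m\le2k^{1/(R-1)}$, the number $g$ is at least $\min\{1,\Lambda k^{-\theta_r}\}$ times a positive constant depending only on $r$. Define the capacities and coefficients

$$
\kappa_{r+1}=1,\qquad\kappa_a=\frac{\kappa_{a+1}}{4n_a},\qquad\beta_a=\sqrt{gn_a/\kappa_a}\quad(1\le a\le r),\qquad\Gamma=2r^2\sqrt g .
$$

**Features.** The features are divided into parts $V_1,\dots,V_r$. Part $V_a$ contains the *capped* features $(a,1),\dots,(a,n_a)$ and one *free* feature $(a,n_a+1)$. We abbreviate the index $n_a+1$ by $*$. Part $V_r$ also contains a feature $o=(r,0)$. Features are numbered in lexicographic order, and $d\le3rn_r$. Let $\mathbf 1_a$ be the indicator vector of $V_a$, and let $\mathbf 1=\sum_a\mathbf 1_a$.

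A *transversal* basis has the form

$$
B(j_1,\dots,j_r)=vv^\top,\qquad v=\sum_{a=1}^re_{(a,j_a)} .
$$

The initial basis is $B_0=B(*,\dots,*,0)$. We also write $B^*=B(*,\dots,*)$.

**Triplets.** We use $2r+2$ blocks of pairs.

1. For each $a$, one block contains $\big(e_i+\sqrt{\kappa_a}\,\mathbf 1_1,\ \beta_a(e_i-\sqrt{\kappa_a}\,\mathbf 1_1)\big)$ for all capped $i\in V_a$.
2. For each $a$, one block contains $(e_i,-\beta_ae_i)$ for all capped $i\in V_a$.
3. One block contains only $(e_o,-ge_o)$.
4. One block contains $\big(\mathbf 1_a,\ \Gamma(\mathbf 1-\mathbf 1_a)\big)$ for $a=1,\dots,r$.

The first two types impose the capacities. The third penalizes the initial basis, and the fourth keeps the algorithm among the transversal bases. We replicate each block so that all blocks have the same size. Then $f=F/(2r+2)$, where $F$ is the sum of the average losses of the blocks.

**Lemma 2** (Size of the data). *Every pair satisfies $\|xw^\top\|_F^2\le K_rgm^R\le\Lambda$. In particular, the instance belongs to $\mathcal I_r(\Lambda)$.*

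*Proof.* By (4), $\beta_a^2=4^{r-a+1}gm^R$. Also $\kappa_a|V_1|\le(m+2)/(4m)\le1$, so $\|e_i\pm\sqrt{\kappa_a}\mathbf 1_1\|_2\le2$. Pairs of the first two types thus have squared norm at most $16\cdot4^rgm^R$. The third type has squared norm $g^2\le g$. The fourth has squared norm at most $\Gamma^2d^2\le36r^6gn_r^2=36r^6gm^R$. ∎

Call $M$ *regular* if it is a convex combination of transversal bases and $M_{ii}\le2\kappa_a$ for every $a$ and every capped $i\in V_a$. For such a matrix, define

$$
\pi_i=g\,(M_{ii}/\kappa_a-1)_+\ \text{ for capped }i\in V_a,\qquad\pi_o=g,\qquad\pi_i=0\ \text{ for free }i .
$$

**Lemma 3** (Values and gradients). *If $M$ is regular, then*

$$
F(M)\ge F(B^*)+gM_{oo}. \tag{8}
$$

*Moreover, there is a number $\tau(M)$ such that the price $P(B)=\langle\nabla F(M),B\rangle-\tau(M)$ satisfies*

$$
P(B(j_1,\dots,j_r))=\sum_a\pi_{(a,j_a)},\qquad P(B)\ge g\ \text{ if }B\text{ is not transversal}. \tag{9}
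$$

*Proof.* For a basis $vv^\top$, let $s_a=\mathbf 1_a^\top v$ and $s=\sum_as_a$. Its margins on the four types of pairs are

$$
\beta_a(v_i^2-\kappa_as_1^2),\qquad-\beta_av_i^2,\qquad-gv_o^2,\qquad\Gamma s_a(s-s_a).
$$

Transversal bases have $s_a=1$ for all $a$. At a regular $M$, a margin of the first type is therefore

$$
u_i=\beta_a(M_{ii}-\kappa_a)\le\beta_a\kappa_a=\tfrac12\sqrt{g\kappa_{a+1}}\le\tfrac12\sqrt g<1 .
$$

Margins of the second and third types are nonpositive. Those of the fourth type all equal $\Gamma(r-1)\in[0,1/2]$, where $\ell'=-\xi$ for some $\xi\in[1/2,1]$.

The two losses attached to a capped feature $i\in V_a$ sum to $1+\beta_a\kappa_a+(u_i)_+^2/2$. The third type contributes $1/2+gM_{oo}$, and the fourth contributes a constant. At the regular matrix $B^*$, both $M_{oo}$ and all $(u_i)_+$ vanish. This proves (8).

Since $\ell'(u)=-1+u_+$ for $u\le1$, and $\beta_a(u_i)_+/n_a=\pi_i$, we have

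$$
\langle\nabla F(M),vv^\top\rangle=\sum_i\pi_iv_i^2+\mu s_1^2-\frac{\xi\Gamma}{r}\,Q(v),
$$

where

$$
Q(v)=s^2-\sum_as_a^2,\qquad
\mu=\sum_a\frac{\beta_a\kappa_a}{n_a}\sum_{\text{capped }i\in V_a}\big(1-(u_i)_+\big)\in\Big[0,\frac{r\sqrt g}2\Big].
$$

Take $\tau(M)=\mu-\xi\Gamma(r-1)$. Transversal bases have $Q=r(r-1)$, which gives the equality in (9).

If $r=1$, every basis is transversal. If $r\ge2$, then $Q(v)\le(1-1/r)s^2\le r(r-1)$. Equality throughout requires that all $s_a$ be equal and that $|s|=r$, which makes $vv^\top$ transversal. As $Q$ is an integer, every other basis has price at least

$$
-\mu+\xi\Gamma/r\ge-\tfrac12r\sqrt g+r\sqrt g\ge\sqrt g\ge g.\qquad∎
$$

## Appendix C. Proof of Theorem 2

The forward step selects a basis of minimum price. A convex combination of the selected bases solves the corrective problem if its positive weights lie on bases of minimum price among those selected. By (2), it is enough to exhibit one such solution at each iteration. In both parts we show that $h_k$ is at least $g$ times a positive constant depending only on $r$.

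### Part (i)

At $M=B^*$, all prices are nonnegative and $P(B^*)=0$. Hence $B^*$ is optimal.

Consider the words $J=(j_1,\dots,j_r)$ with $1\le j_a\le n_a+1$. Say that $J'$ *precedes* $J$ if $j'_a<j_a$ at the largest index $a$ where they differ. We prove by induction that FCFW selects the bases $B(J)$ in this order.

Suppose that the selected bases are $B_0$ and all $B(J')$ with $J'$ preceding $J$. This holds initially for $J=(1,\dots,1)$. Define $M_J$ as follows. For every $a$ and every $1\le j<j_a$, put weight $2\kappa_a$ on

$$
B(*,\dots,*,\,j,\,j_{a+1},\dots,j_r),\qquad\text{with }j\text{ in position }a. \tag{10}
$$

Put the remaining weight on $B_0$. All these bases have already been selected. For $b\le r+1$, the weights coming from positions $a<b$ total at most

$$
\sum_{a<b}2n_a\kappa_a=\frac12\sum_{a<b}\kappa_{a+1}\le\frac23\kappa_b. \tag{11}
$$

Taking $b=r+1$ shows that $B_0$ has weight at least $1/3$.

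Consider the diagonal entry of $M_J$ at a capped feature $(b,j)$. It equals $2\kappa_b$ if $j<j_b$. It is at most $2\kappa_b/3$ if $j=j_b$, by (11), and it is zero if $j>j_b$. Thus $M_J$ is regular. For every feature, including $o$, we have $\pi_{(b,j)}=g$ if $j<j_b$ and $\pi_{(b,j)}=0$ otherwise. By (9), every transversal basis has price

$$
P(B(j'_1,\dots,j'_r))=g\cdot\#\{a:j'_a<j_a\}.
$$

Every selected basis therefore has price at least $g$, while $B_0$ and the bases in (10) have price exactly $g$. So $M_J$ solves the corrective problem.

The minimum price over $\mathcal B$ is zero. It is attained exactly by the transversal bases with $j'_a\ge j_a$ for all $a$, and the lexicographically smallest of these is $B(J)$. This completes the induction.

There are $\prod_a(n_a+1)>N_r\ge k$ words. Hence $f(M^{(k)})=f(M_J)$ for the $(k+1)$-th word $J$, and (8) gives

$$
h_k\ge\frac{g}{3(2r+2)} .
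$$

### Part (ii)

Let $r=2$, $n=n_2=m^2$ and $\eta=g/(8(n+1))$. Add a seventh block, containing only the pair

$$
x=\mathbf 1_1+e_{(1,*)},\qquad w=-\eta\sum_{j=1}^{n+1}j\,e_{(2,j)} .
$$

Its squared norm is at most $(m+4)(n+1)g^2/64\le gm^4$, so the instance remains in $\mathcal I_2(\Lambda)$. Now $f=F/7$, where $F$ includes the new block.

The new margin is nonpositive at every regular matrix, so the new loss is affine there. Throughout, $i$ denotes an index in $\{1,\dots,m\}$. The new block adds $\eta j$ to the price of $B(i,j)$ and $2\eta j$ to that of $B(*,j)$. It changes any other price by at most $2\eta(n+1)=g/4$. Non-transversal bases thus have price at least $3g/4$, and (8) becomes

$$
F(M)\ge F(B^*)+gM_{oo}-g/4. \tag{12}
$$

For $1\le j\le n+1$ and $I\subseteq\{1,\dots,m\}$, say that the algorithm is in *state* $(j,I)$ if the selected bases are:

- the initial basis $B_0$;
- all transversal bases with second index in $\{1,\dots,j-1\}$;
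- the bases $B(i,j)$ with $i\in I$.

The initial state is $(1,\emptyset)$. In state $(j,I)$, define a matrix $M$ by the following weights.

- For $i\in I$, put weight $\kappa_1(2-\eta j/g)$ on $B(i,j)$.
- For $i\notin I$, if $j\ge2$, put weight $\kappa_1(1+\eta(j-1)/g)$ on $B(i,j-1)$.
- For $1\le j'<j$, put on $B(*,j')$ the weight that brings the diagonal entry of feature $(2,j')$ to $\kappa_2(2-2\eta j'/g)$.
- Put the remaining weight on $B_0$.

The weights in the first two items total at most $2m\kappa_1=\kappa_2/2$. The targets in the third item are at least $\kappa_2$, so the weights there are nonnegative. The first three items total at most $2n\kappa_2+\kappa_2/2\le5/8$. Hence $M$ is regular and $M_{oo}\ge1/3$. By construction,

$$
\pi_{(1,i)}=\begin{cases}g-\eta j,&i\in I,\\ \eta(j-1),&i\notin I,\end{cases}
\qquad
\pi_{(2,j')}=\begin{cases}g-2\eta j',&0\le j'<j,\\ 0,&j'\ge j.\end{cases}
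$$

The prices of the transversal bases, including the new block, are as follows.

| Basis | $0\le j'<j$ | $j'\ge j$ |
|---|---|---|
| $B(*,j')$ | $g$ | $2\eta j'$ |
| $B(i,j')$, $i\notin I$ | $g+\eta(j-1-j')$ | $\eta(j-1+j')$ |
| $B(i,j')$, $i\in I$ | $2g-\eta(j+j')$ | $g+\eta(j'-j)$ |

Every selected basis has price at least $g$, and every basis with positive weight has price exactly $g$. So $M$ solves the corrective problem.

If $I\ne\{1,\dots,m\}$, the minimum price over $\mathcal B$ is $\eta(2j-1)\le g/4$. It is attained exactly by the bases $B(i,j)$ with $i\notin I$. Whichever is chosen, the next state is $(j,I\cup\{i\})$. If $I=\{1,\dots,m\}$, the unique minimizer is $B(*,j)$, with price $2\eta j\le g/4$. For $j\le n$, the next state is then $(j+1,\emptyset)$.

Under every tie-breaking rule, the algorithm therefore passes through $(m+1)(n+1)>m^3\ge k$ states, and iteration $k$ is in one of them. By (12),

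$$
h_k\ge\frac17\Big(\frac g3-\frac g4\Big)=\frac g{84}.\qquad∎
$$
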